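\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}[definition]{Notation}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\nc}{\mathrel{|\!\!\sim}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\false}{\mathit{false}}
\newcommand{\cl}[1]{\overline{#1}}

\title{On the Length of Characterizations of\\ $X$-logics and Closed $X$-logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Naim proved that, in an infinite classical language, pivotal consequence relations have no normal characterization. He also identified one of their subfamilies with the closed $X$-logics. We study how much of the impossibility result survives for $X$-logics. The length of a universally quantified characterization is the number of premise sets that it inspects at once. Let $\kappa$ be the number of atoms, assumed infinite. In classical logic, $J_3$ and $\mathcal{FOUR}$, the least length for the family of all $X$-logics is exactly $\kappa$, which is the largest length that counts as normal. For closed $X$-logics in $J_3$ and $\mathcal{FOUR}$, it is exactly $\aleph_0$, whatever $\kappa$ is. For closed $X$-logics in classical logic, it is at most $\kappa$ and exceeds every $\lambda$ with $2^\lambda\le\kappa$. With $\aleph_1$ classical atoms, closed $X$-logics have a characterization of countable length iff every closed subset of $2^{\omega_1}$ has a dense $\sigma$-discrete subset. We show that this statement is independent of ZFC, provided ZFC is consistent.
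\end{abstract}

\section{Introduction}

A pivotal consequence relation is obtained by fixing a set of valuations, the pivot, and ignoring all models of the premises that lie outside it. Makinson \cite{Mak03} used these relations as a bridge from classical to non-monotonic inference and left their representation problem open. Ben-Naim \cite[Section~4]{Ben05} gave a negative answer: in an infinite classical framework, they have no \emph{normal} characterization. Such a characterization consists of universally quantified conditions which inspect, at one time, no more premise sets than there are formulas.

The same paper connects pivots with the $X$-logics of Forget, Risch and Siegel \cite{FRS01}. In an $X$-logic, some formulas are declared pertinent, and $\alpha$ follows from $\Gamma$ when adding $\alpha$ to $\Gamma$ produces no new pertinent consequence. The $X$-logic is closed when the pertinent formulas are deductively closed. Ben-Naim showed that the closed $X$-logics are the pivotal relations given by a pivot with a definable complement. He characterized them by conditions that refer to valuations, but did not decide whether a normal characterization exists.

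We ask how short a characterization of these families can be. Its \emph{length} is the number of premise sets inspected at once. As in \cite{Ben05}, the conditions may be arbitrary in every other respect, so a lower bound on the length applies to every way of writing them. With $\kappa\ge\aleph_0$ atoms, we obtain the following least lengths.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & classical logic & $J_3$ and $\mathcal{FOUR}$\\
\hline
all $X$-logics & $\kappa$ & $\kappa$\\
closed $X$-logics & between $\min\{\lambda:2^\lambda>\kappa\}$ and $\kappa$ & $\aleph_0$\\
\hline
\end{tabular}
\end{center}

Our first contribution is the upper bounds. They show that Ben-Naim's impossibility result extends to neither family. For closed $X$-logics, we give four purely syntactic conditions. Whenever some characterization of an infinite length $\lambda$ exists, these conditions, taken at length $\lambda$, are one.

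Our second contribution is the lower bounds. They match the upper bounds in three entries of the table. They also match in the fourth whenever $2^{<\kappa}=\kappa$, and so for every $\kappa$ under the Generalized Continuum Hypothesis (GCH). In particular, no fixed length serves for closed $X$-logics in all classical languages, although countable length always serves in the two paraconsistent frameworks.

Our third and main contribution is that the usual axioms of set theory do not determine the fourth entry. Take $\aleph_1$ classical atoms. Then closed $X$-logics have a characterization of countable length iff every closed subset of $2^{\omega_1}$ is $d$-separable, that is, has a dense subset which is a countable union of discrete sets. This fails under the Continuum Hypothesis (CH). We prove that it follows from the Proper Forcing Axiom (PFA), and that it is consistent relative to ZFC alone.

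The closest earlier results are the impossibility theorems for preferential relations \cite{Sch04}, pivotal relations \cite{Ben05} and distance-based revision \cite{Sch04,Ben06}. We borrow their strategy, which is to build a relation outside the family that agrees with some member on every small collection of premise sets. For $d$-separability, a notion due to Arhangel'skii, see \cite{JS08,SSS12}. We use a compactness criterion of Tkachuk \cite{Tka87}. Our forcing is an application of Todorcevic's method of elementary submodels as side conditions \cite{Tod84}, which is a well-known way to add discrete subspaces \cite{Tod89}. We use it in the form given by Asper\'o and Mota \cite{AM15}, together with an iteration theorem of Shelah \cite{She98}. We know of no earlier source for the topological consistency statement itself.

Section~\ref{back} fixes the framework. Section~\ref{upper} contains the upper bounds and Section~\ref{lower} the lower bounds. Section~\ref{link} establishes the link with $d$-separability and the independence result. Section~\ref{conc} says what remains open.

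\section{Background}\label{back}

\subsection{Semantic structures}

We work with the three concrete structures of \cite{Ben05}.

\begin{notation}
Throughout, $\A$ is an infinite set of atoms and $\kappa:=|\A|$. The set of formulas built from $\A$ with $\mathit{true}$, $\false$, $\neg$, $\vee$ and $\wedge$ is written $\F$. Thus $|\F|=\kappa$. The truth values are $\mathbf f:=\{0\}$, $\mathbf t:=\{1\}$, $\top:=\{0,1\}$ and $\bot:=\emptyset$.
\end{notation}

\begin{definition}
A \emph{valuation} $v$ gives a truth value to each atom. It is extended to $\F$ by $v(\mathit{true})=\mathbf t$, $v(\false)=\mathbf f$, and:
\begin{itemize}
\item $i\in v(\neg\alpha)$ iff $1-i\in v(\alpha)$;
\item $1\in v(\alpha\vee\beta)$ iff $1\in v(\alpha)\cup v(\beta)$, and $0\in v(\alpha\vee\beta)$ iff $0\in v(\alpha)\cap v(\beta)$;
\item $1\in v(\alpha\wedge\beta)$ iff $1\in v(\alpha)\cap v(\beta)$, and $0\in v(\alpha\wedge\beta)$ iff $0\in v(\alpha)\cup v(\beta)$.
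\end{itemize}
We write $v\models\alpha$ iff $1\in v(\alpha)$. The structure $\langle\F,\V,\models\rangle$ is the $\mathcal{FOUR}$ \emph{structure} if $\V$ consists of all valuations. It is the $J_3$ \emph{structure} if $\V$ consists of those with values in $\{\mathbf f,\mathbf t,\top\}$, and the \emph{classical structure} if $\V$ consists of those with values in $\{\mathbf f,\mathbf t\}$.
\end{definition}

A statement that names no structure is made for all three.

\begin{notation}
For $\Gamma\subseteq\F$ and $V\subseteq\V$, let $M_\Gamma$ be the set of valuations in $\V$ satisfying all of $\Gamma$, and let $T(V):=\{\alpha:V\subseteq M_\alpha\}$. We write $\Gamma\vdash\alpha$ iff $M_\Gamma\subseteq M_\alpha$. A \emph{relation} is a subset $\nc$ of $\mathcal P(\F)\times\F$, and ${\nc}(\Gamma):=\{\alpha:\Gamma\nc\alpha\}$.
\end{notation}

\begin{remark}\label{facts}
The following standard facts will often be used without mention.
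\begin{description}
\item[$(0)$] Whether $v\models\alpha$ depends only on the values of the atoms of $\alpha$.
\item[$(1)$] If $v(p)\subseteq w(p)$ for every atom $p$, then $v\models\alpha$ implies $w\models\alpha$.
\item[$(2)$] $M_{\false}=\emptyset$ and $M_{\alpha\vee\beta}=M_\alpha\cup M_\beta$. So the sets $\V\setminus M_\alpha$ form a base of a topology on $\V$. Its closed sets are the sets $M_\Gamma$, and the closure of $V$ is $\cl V=M_{T(V)}$.
\item[$(3)$] In the classical structure, $\V$ is the compact Hausdorff space $2^\kappa$, and its clopen sets are the sets $M_\alpha$.
\end{description}
\end{remark}

\begin{definition}
A set $D\subseteq\V$ is \emph{discrete} iff each of its points has an open neighbourhood containing no other point of $D$. It is \emph{$\lambda$-discrete} iff it is a union of at most $\lambda$ discrete sets. A subspace of $\V$ is \emph{$d$-separable} iff it has a dense $\aleph_0$-discrete subset.
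\end{definition}

\subsection{$X$-logics}

\begin{definition}
A formula $\varepsilon$ is \emph{safe} for $(\Gamma,\alpha)$ iff $\Gamma\cup\{\alpha\}\vdash\varepsilon$ implies $\Gamma\vdash\varepsilon$. The \emph{$X$-logic} defined by $\E\subseteq\F$ is the relation
\[
\Gamma\nc\alpha\quad\text{iff}\quad\text{every $\varepsilon\in\E$ is safe for $(\Gamma,\alpha)$.}
\]
An $X$-logic is \emph{closed} iff it can be defined by some $\E$ with ${\vdash}(\E)=\E$. We write $\X$ for the family of all $X$-logics and $\X_c$ for the family of closed ones.
\end{definition}

\begin{lemma}\label{pivot}
From \cite[Sections~2.2.2 and~5]{Ben05}.\\
A relation $\nc$ belongs to $\X_c$ iff there is a closed $Z\subseteq\V$ such that, for all $\Gamma$ and $\alpha$,
\[
\Gamma\nc\alpha\quad\text{iff}\quad M_\Gamma\setminus M_\alpha\subseteq Z.
\]
\end{lemma}

The pivot is then $\V\setminus Z$. In \cite{Ben05}, these relations are also called universe-codefinable pivotal consequence relations.

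\subsection{The length of a characterization}

\begin{definition}
Let $\R$ be a family of relations and $\lambda\ge1$ a cardinal. A \emph{characterization of $\R$ of length $\lambda$} is a set $\Phi\subseteq\mathcal P(\F)^\lambda\times\mathcal P(\F)^\lambda$ such that, for every relation $\nc$,
\[
{\nc}\in\R\quad\text{iff}\quad
\big((\Gamma_i)_{i<\lambda},({\nc}(\Gamma_i))_{i<\lambda}\big)\in\Phi
\ \text{ for all }(\Gamma_i)_{i<\lambda}.
\]
We write $\ell(\R)$ for the least length of a characterization of $\R$.

A relation is \emph{$\lambda$-locally in $\R$} iff, on every collection of at most $\lambda$ premise sets, it agrees with some member of $\R$.
\end{definition}

\begin{lemma}\label{local}
$\R$ has a characterization of length $\lambda$ iff every relation that is $\lambda$-locally in $\R$ belongs to $\R$.
\end{lemma}

\begin{proof}
Direction: ``$\rightarrow$''. Each tuple produced by a relation that is $\lambda$-locally in $\R$ is also produced by a member of $\R$. So it lies in $\Phi$.

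Direction: ``$\leftarrow$''. Let $\Phi$ consist of all tuples produced by members of $\R$.
\end{proof}

Hence length $2^\kappa$ always suffices, and so does every length above $\ell(\R)$. The family $\R$ has a normal characterization in the sense of \cite{Ben05} iff $\ell(\R)\le\kappa$.

\section{Characterizations}\label{upper}

We give characterizations:
\begin{itemize}
\item of length $\kappa$ for $\X_c$ (Section~\ref{upclosed});
\item of length $\aleph_0$ for $\X_c$, in $J_3$ and $\mathcal{FOUR}$ (Section~\ref{upmany});
\item of length $\kappa$ for $\X$ (Section~\ref{upall}).
\end{itemize}

\subsection{The closed case}\label{upclosed}

A closed $X$-logic is determined by the premise sets from which it derives $\false$. Our conditions describe these sets.

\begin{definition}
Put $\Gamma/\alpha:=\{\beta:\Gamma\vdash\alpha\vee\beta\}$. For a relation $\nc$ and a cardinal $\lambda\ge1$, consider the following universally quantified conditions:
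\begin{description}
\item[$(X0)$] if $\Gamma\nc\false$ and $\Gamma\subseteq{\vdash}(\Delta)$, then $\Delta\nc\false$;
\item[$(X1)$] $\Gamma\nc\alpha$ iff $\Gamma/\alpha\nc\false$;
\item[$(X2)$] $\bigcap\{\Gamma/\alpha:\Gamma\nc\alpha\}\nc\false$;
\item[$(X3)_\lambda$] if $\Gamma_i\nc\false$ for all $i<\lambda$, then $\bigcap_{i<\lambda}{\vdash}(\Gamma_i)\nc\false$.
\end{description}
An empty intersection stands for $\F$. We write $(X)_\lambda$ for the four conditions together.
\end{definition}

These conditions mention only the language, $\vdash$ and $\nc$. Here is their semantic counterpart.

\begin{definition}
Let $\J$ be a set of closed subsets of $\V$. For closed $Y$, let $Y^\J$ be the set of those $v\in Y$ which have an open neighbourhood $U$ such that $Y\cap U$ is included in a member of $\J$. We call $\J$ a \emph{$\lambda$-ideal} iff:
\begin{description}
\item[$(I0)$] every closed subset of a member of $\J$ is in $\J$;
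\item[$(I1)$] $\cl{Y^\J}\in\J$ for every closed $Y$;
\item[$(I2)$] if $Y_i\in\J$ for all $i<\lambda$, then $\cl{\bigcup_{i<\lambda}Y_i}\in\J$.
\end{description}
It is \emph{principal} iff it has a largest member. We write $\Gamma\nc_\J\alpha$ iff $M_\Gamma\setminus M_\alpha$ is included in a member of $\J$.
\end{definition}

Since the sets $\V\setminus M_\alpha$ form a base, we have
\begin{equation}\label{star}
(M_\Gamma)^\J=\bigcup\{M_\Gamma\setminus M_\alpha:\Gamma\nc_\J\alpha\}.
\end{equation}

\begin{lemma}\label{ideals}
Let $\lambda\ge1$. Then:
\begin{description}
\item[$(0)$] the relations satisfying $(X)_\lambda$ are exactly the relations $\nc_\J$ with $\J$ a $\lambda$-ideal;
\item[$(1)$] every closed $X$-logic satisfies $(X)_\lambda$.
\end{description}
Let $\J$ be a $\lambda$-ideal. Then:
\begin{description}
\item[$(2)$] $\nc_\J$ belongs to $\X_c$ iff $\J$ is principal;
\item[$(3)$] $\nc_\J$ is $\lambda$-locally in $\X_c$.
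\end{description}
\end{lemma}

\begin{proof}
\emph{Proof of $(0)$.} Suppose first that $\nc$ and $\J$ are such that $(I0)$ holds and
\begin{equation}\label{dagger}
\Gamma\nc\false\quad\text{iff}\quad M_\Gamma\in\J.
\end{equation}
Then $(X0)$ holds. We have $\Gamma/\alpha=T(M_\Gamma\setminus M_\alpha)$, so $M_{\Gamma/\alpha}=\cl{M_\Gamma\setminus M_\alpha}$. Hence $(X1)$ holds iff $\nc$ equals $\nc_\J$. Next, the set of models of $\bigcap_iT(V_i)$ is $\cl{\bigcup_iV_i}$. So $(X3)_\lambda$ is equivalent to $(I2)$. In the presence of $(X1)$, equation \eqref{star} likewise shows that $(X2)$ is equivalent to $(I1)$.

Now, if $\nc$ satisfies $(X)_\lambda$, then $\J:=\{M_\Gamma:\Gamma\nc\false\}$ satisfies $(I0)$ and \eqref{dagger}, by $(X0)$. Conversely, if $\J$ is a $\lambda$-ideal, then $\nc_\J$ satisfies \eqref{dagger}. Both inclusions follow.

\emph{Proof of $(1)$.} The closed subsets of a closed set $Z$ form a $\lambda$-ideal. Apply Lemma~\ref{pivot} and $(0)$.

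\emph{Proof of $(2)$.} A largest member of $\J$ can serve as $Z$ in Lemma~\ref{pivot}. Conversely, suppose $Z$ defines $\nc_\J$ as in that lemma. Taking $\alpha=\false$, we see that $\J$ consists of the closed subsets of $Z$.

\emph{Proof of $(3)$.} Let $(\Gamma_i)_{i<\lambda}$ be given, and let $Z$ be the closure of $\bigcup_i(M_{\Gamma_i})^\J$. By $(I1)$ and $(I2)$, $Z\in\J$. So $M_{\Gamma_i}\setminus M_\alpha\subseteq Z$ implies $\Gamma_i\nc_\J\alpha$. The converse holds by \eqref{star}. Thus the closed $X$-logic defined by $Z$ agrees with $\nc_\J$ on every $\Gamma_i$.
\end{proof}

\begin{proposition}\label{criterion}
For infinite $\lambda$, the following are equivalent:
\begin{description}
\item[$(0)$] $\ell(\X_c)\le\lambda$;
\item[$(1)$] every $\lambda$-ideal is principal;
\item[$(2)$] the closed $X$-logics are exactly the relations satisfying $(X)_\lambda$.
\end{description}
For finite $\lambda\ge1$, $(0)$ still implies $(1)$.
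\end{proposition}

\begin{proof}
For any $\lambda\ge1$, $(0)$ implies $(1)$ by Lemma~\ref{local} and Lemma~\ref{ideals}~$(2)$, $(3)$. Next, $(1)$ implies $(2)$ by Lemma~\ref{ideals}~$(0)$--$(2)$.

Finally, assume $(2)$. An instance of $(X0)$, $(X1)$ or $(X2)$ involves the consequences of two premise sets. An instance of $(X3)_\lambda$ involves those of at most $\lambda+1=\lambda$ premise sets. So a relation that is $\lambda$-locally in $\X_c$ satisfies $(X)_\lambda$, and hence belongs to $\X_c$. Lemma~\ref{local} gives $(0)$.
\end{proof}

Discrete sets are our means of showing that an ideal is principal.

\begin{lemma}\label{discrete}
Let $\J$ be a $\lambda$-ideal. Then:
\begin{description}
\item[$(0)$] if $D\subseteq\bigcup\J$ is discrete, then $\cl D\in\J$;
\item[$(1)$] if $\bigcup\J$ has a dense $\lambda$-discrete subset, then $\J$ is principal.
\end{description}
\end{lemma}

\begin{proof}
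\emph{Proof of $(0)$.} Let $Y:=\cl D$ and $v\in D$. Choose an open $U$ with $U\cap D=\{v\}$. Then $Y\cap U\subseteq\cl{D\cap U}=\cl{\{v\}}$, and the last set is included in any member of $\J$ that contains $v$. So $D\subseteq Y^\J$. Hence $Y=\cl{Y^\J}\in\J$.

\emph{Proof of $(1)$.} By $(0)$ and $(I2)$, the closure of the dense subset is in $\J$. It includes every member of $\J$.
\end{proof}

\begin{proposition}\label{normal}
The closed $X$-logics are exactly the relations satisfying $(X)_\kappa$. In particular, $\ell(\X_c)\le\kappa$.
\end{proposition}

\begin{proof}
The space $\V$ has a base of size at most $\kappa$. So each of its subsets has a dense subset of size at most $\kappa$, and such a set is $\kappa$-discrete. Apply Lemma~\ref{discrete} and Proposition~\ref{criterion}.
\end{proof}

\subsection{The closed and many-valued case}\label{upmany}

When the value $\top$ is available, the number of atoms no longer matters.

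\begin{proposition}\label{many}
In the $J_3$ and $\mathcal{FOUR}$ structures, the closed $X$-logics are exactly the relations satisfying $(X)_{\aleph_0}$. In particular, $\ell(\X_c)\le\aleph_0$.
\end{proposition}

\begin{proof}
Let $\J$ be an $\aleph_0$-ideal. For $w\in\V$, let $L(w)$ be the set of literals (atoms and negated atoms) that $w$ does not satisfy. This set determines $w$. Put
\[
D_n:=\Big\{w\in\bigcup\J:|L(w)|=n\Big\}\qquad(n\in\mathbb N).
\]
By Lemma~\ref{discrete} and Proposition~\ref{criterion}, it is enough to show:\\
$(0)$\quad each $D_n$ is discrete;\\
$(1)$\quad $\bigcup_nD_n$ is dense in $\bigcup\J$.

\emph{Proof of $(0)$.} Let $w\in D_n$, and let $\beta$ be the disjunction of $L(w)$, or $\false$ if $n=0$. The open set $\V\setminus M_\beta$ consists of those $v$ with $L(w)\subseteq L(v)$. Its only element with $|L(v)|=n$ is $w$.

\emph{Proof of $(1)$.} Suppose $v\in Y\in\J$ and $v\notin M_\alpha$. Let $w$ agree with $v$ on the atoms of $\alpha$ and take the value $\top$ on all other atoms. Then $w\notin M_\alpha$ and $L(w)$ is finite. By Remark~\ref{facts}~$(1)$, $w\in Y$.
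\end{proof}

\subsection{The not necessarily closed case}\label{upall}

\begin{proposition}\label{allup}
$\ell(\X)\le\kappa$.
\end{proposition}

\begin{proof}
Let $\nc$ be $\kappa$-locally in $\X$. Let $\E$ be the set of formulas that are safe for every $(\Gamma,\alpha)$ with $\Gamma\nc\alpha$. We show that $\E$ defines $\nc$. One direction holds by the choice of $\E$.

For the other, suppose every member of $\E$ is safe for $(\Gamma,\alpha)$. For each $\varepsilon\notin\E$, choose a pair with $\Gamma_\varepsilon\nc\alpha_\varepsilon$ for which $\varepsilon$ is not safe. Some $\E'$ defines an $X$-logic that agrees with $\nc$ on $\Gamma$ and on all the $\Gamma_\varepsilon$. Agreement on $\Gamma_\varepsilon$ gives $\varepsilon\notin\E'$, so $\E'\subseteq\E$. Thus every member of $\E'$ is safe for $(\Gamma,\alpha)$, and agreement on $\Gamma$ gives $\Gamma\nc\alpha$.
\end{proof}

\section{Nonexistence of shorter characterizations}\label{lower}

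\subsection{The not necessarily closed case}

The family of all $X$-logics needs the whole length that a normal characterization allows.

\begin{proposition}\label{alllow}
$\ell(\X)=\kappa$.
\end{proposition}

\begin{proof}
Let $1\le\lambda<\kappa$. Put $\theta:=\aleph_0$ if $\lambda$ is finite, and $\theta:=\lambda^+$ otherwise. Then $\theta$ is regular and $\lambda<\theta\le\kappa$. Choose distinct atoms $p$ and $q_\xi$ $(\xi<\theta)$, and put $Q(\Gamma):=\{\xi<\theta:\Gamma\vdash q_\xi\}$. Let $\Gamma\nc\alpha$ hold iff:
\begin{itemize}
\item every $q_\xi$ is safe for $(\Gamma,\alpha)$, and
\item if $Q(\Gamma)$ is unbounded in $\theta$, then $p$ is safe for $(\Gamma,\alpha)$.
\end{itemize}
By Lemma~\ref{local} and Proposition~\ref{allup}, it is enough to show:\\
$(0)$\quad $\nc$ is $\lambda$-locally in $\X$;\\
$(1)$\quad $\nc$ is not in $\X$.

\emph{Proof of $(0)$.} Let $(\Gamma_i)_{i<\lambda}$ be given. By regularity, there is $\gamma<\theta$ such that every bounded $Q(\Gamma_i)$ is included in $\gamma$. Put
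\[
\E:=\{q_\xi:\xi<\theta\}\cup\{p\wedge q_\xi:\gamma\le\xi<\theta\}.
\]
Suppose $q_\xi$ is safe for $(\Gamma_i,\alpha)$. Then $p\wedge q_\xi$ is unsafe for this pair iff $\xi\in Q(\Gamma_i)$ and $p$ is unsafe for it. Moreover, $Q(\Gamma_i)$ contains some $\xi\ge\gamma$ iff it is unbounded. So the $X$-logic defined by $\E$ agrees with $\nc$ on every $\Gamma_i$.

\emph{Proof of $(1)$.} Suppose some $\E$ defines $\nc$, and let $\Gamma:=\{q_\xi:\xi<\theta\}$. The set $Q(\Gamma)$ is unbounded and $p$ is unsafe for $(\Gamma,p)$. So $\Gamma\nc p$ fails, and some $\varepsilon\in\E$ is unsafe for $(\Gamma,p)$.

Let $\Delta$ consist of the $q_\xi$ that occur in $\varepsilon$. A model of $\Delta\cup\{p\}$ becomes a model of $\Gamma\cup\{p\}$ when the other $q_\xi$ are set to $\mathbf t$, and this does not change the value of $\varepsilon$. So $\Delta\cup\{p\}\vdash\varepsilon$. Also $\Delta\nvdash\varepsilon$, because $\Gamma\nvdash\varepsilon$. Hence $\Delta\nc p$ fails.

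But a set of atoms entails only the atoms it contains. So every $q_\xi$ is safe for $(\Delta,p)$, and $Q(\Delta)$ is finite. This gives $\Delta\nc p$, a contradiction.
\end{proof}

\subsection{The closed case}

By Proposition~\ref{criterion}, we need non-principal ideals. In this section they consist of nowhere dense sets. In the language of locales, this is Isbell's smallest dense sublocale \cite{Isb72} of a closed set.

\begin{lemma}\label{nwd}
Let $K\subseteq\V$ be closed and non-empty, and let $\J$ be the set of closed subsets of $K$ that are nowhere dense in $K$. Suppose $\bigcup\J$ is dense in $K$, and every union of at most $\lambda$ members of $\J$ is nowhere dense in $K$. Then $\ell(\X_c)>\lambda$.
\end{lemma}

\begin{proof}
$(I0)$ and $(I2)$ are immediate. For $(I1)$, let $Y$ be closed. Then $\cl{Y^\J}\subseteq Y\cap K$. Suppose $\cl{Y^\J}$ includes a non-empty set $W$ open in $K$. Then $W$ contains some $v\in Y^\J$. Choose an open $U\ni v$ and $Z\in\J$ with $Y\cap U\subseteq Z$. The set $W\cap U$ is non-empty, open in $K$, and included in $Z$, which is impossible.

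So $\J$ is a $\lambda$-ideal. A largest member would be both dense and nowhere dense in $K$. Thus $\J$ is not principal, and Proposition~\ref{criterion} applies.
\end{proof}

\begin{proposition}\label{infinite}
$\ell(\X_c)\ge\aleph_0$. Hence $\ell(\X_c)=\aleph_0$ in the $J_3$ and $\mathcal{FOUR}$ structures.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{nwd} with $K=\V$ and $\lambda$ finite. A finite union of nowhere dense sets is nowhere dense, so only the density of $\bigcup\J$ needs checking.

Suppose $\V\setminus M_\alpha\neq\emptyset$, and let $\Delta$ be the set of atoms not occurring in $\alpha$. Then $M_\Delta$ meets $\V\setminus M_\alpha$. Moreover $M_\Delta$ is nowhere dense: as $\Delta$ is infinite, every non-empty basic open set contains a valuation giving $\mathbf f$ to an atom of $\Delta$. This proves the first assertion. The second follows from Proposition~\ref{many}.
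\end{proof}

In the classical structure, we can choose $K$ to be a space of branches of a tree. Call a subset of a tree $\mathcal T$ \emph{cofinal} iff it contains an extension of every node. Call a non-empty tree \emph{$\lambda$-Baire} iff every node has two incomparable extensions, and every intersection of $\lambda$ cofinal upward closed sets is cofinal.

\begin{proposition}\label{classlow}
In the classical structure, for infinite $\lambda$:
\begin{description}
\item[$(0)$] if there is a $\lambda$-Baire tree of size at most $\kappa$, then $\ell(\X_c)>\lambda$;
\item[$(1)$] if $2^\lambda\le\kappa$, then $\ell(\X_c)>\lambda$;
\item[$(2)$] if $2^{<\kappa}=\kappa$, then $\ell(\X_c)=\kappa$.
\end{description}
\end{proposition}

\begin{proof}
\emph{Proof of $(0)$.} Regard the tree $\mathcal T$ as a set of atoms, and identify a valuation with the set of atoms it satisfies. Let $K$ be the closure of the set of maximal chains of $\mathcal T$. Every element of $K$ is a downward closed chain of $\mathcal T$, since such chains form a closed set. For $t\in\mathcal T$, the set $[t]:=K\cap M_t$ is non-empty and clopen in $K$. If $s\le t$, then $[t]\subseteq[s]$. If $s$ and $t$ are incomparable, then $[s]\cap[t]=\emptyset$.

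Every non-empty $W$ open in $K$ includes some $[t]$. To see this, choose a maximal chain $b\in W$ and a finite $S\subseteq\mathcal T$ such that $W$ contains every $v\in K$ with $v\cap S=b\cap S$. For each $s\in S\setminus b$, choose an element of $b$ incomparable with $s$. Let $t\in b$ extend these elements and all elements of $S\cap b$. Then $[t]\subseteq W$.

It follows that $K$ has no isolated point, so its singletons are nowhere dense. Now let $Y_i$ $(i<\lambda)$ be closed and nowhere dense in $K$. Each set $\{t:[t]\cap Y_i=\emptyset\}$ is cofinal and upward closed. So the intersection of these sets is cofinal, and $\bigcup_iY_i$ is nowhere dense in $K$. Lemma~\ref{nwd} applies.

\emph{Proof of $(1)$.} The tree of binary sequences of length less than $\lambda^+$ has size $2^\lambda$. Each of its chains of size at most $\lambda$ has an upper bound. So any node can be extended successively into $\lambda$ given cofinal upward closed sets, and the tree is $\lambda$-Baire.

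\emph{Proof of $(2)$.} Combine $(1)$ with Propositions~\ref{normal} and~\ref{infinite}.
\end{proof}

\section{A link with $d$-separability}\label{link}

In this section, the structure is classical.

\subsection{An equivalence}

When $\kappa$ is a successor cardinal, we can say exactly when Proposition~\ref{normal} can be improved.

\begin{lemma}\label{tka}
From \cite{Tka87}.\\
A Tychonoff space in which every discrete subset has compact closure is compact.
\end{lemma}

\begin{proposition}\label{equiv}
Let $\lambda$ be infinite and $\kappa=\lambda^+$. Then $\ell(\X_c)\le\lambda$ iff every closed subset of $2^\kappa$ has a dense $\lambda$-discrete subset.
\end{proposition}

\begin{proof}
Direction: ``$\leftarrow$''. Let $\J$ be a $\lambda$-ideal and $S:=\bigcup\J$. By Lemma~\ref{discrete}~$(0)$, the closure of any discrete subset of $S$ is a compact subset of $S$. By Lemma~\ref{tka}, $S$ is compact, hence closed. So $S$ has a dense $\lambda$-discrete subset, and $\J$ is principal by Lemma~\ref{discrete}~$(1)$. Proposition~\ref{criterion} applies.

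Direction: ``$\rightarrow$''. Suppose a closed set $K$ has no dense $\lambda$-discrete subset. We build a non-principal $\lambda$-ideal.

Call a set \emph{small} iff it is included in the closure of a $\lambda$-discrete subset of $K$. Subsets of small sets are small, and so is the closure of a union of at most $\lambda$ small sets. A \emph{patch} of a closed set $Y$ is a non-empty small subset of $Y$ that is open in $Y$. Call $Y$ \emph{patched} iff its patches have a dense union in $Y$. In that case, every maximal family of pairwise disjoint patches also has a dense union. Put
\[
\J:=\{Y\subseteq K: Y\text{ is closed, and every non-empty closed subset of $Y$ has a patch}\}.
\]
We will show:\\
$(0)$\quad if the closed sets $Y_i\subseteq K$ $(i<\lambda)$ are patched, then $\cl{\bigcup_iY_i}\in\J$;\\
$(1)$\quad $\J$ is a $\lambda$-ideal, and its members are patched;\\
$(2)$\quad $\J$ is not principal.

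\emph{Proof of $(0)$.} Let $Y:=\cl{\bigcup_iY_i}$. For each $i$, let $\mathbf W_i$ be a maximal family of pairwise disjoint patches of $Y_i$. Let $\mathbf B_i$ be the family of clopen subsets of $\V$ that meet more than $\lambda$ members of $\mathbf W_i$.

Since $\kappa=\lambda^+$, we can list $\mathbf B_i$ in order type at most $\lambda^+$. By recursion along this list, choose pairwise distinct $W_{i,B}\in\mathbf W_i$ and points $v_{i,B}\in B\cap W_{i,B}$, for $B\in\mathbf B_i$. This is possible because at most $\lambda$ patches have been used before any step. The set $D_i:=\{v_{i,B}:B\in\mathbf B_i\}$ is discrete, as $W_{i,B}$ isolates $v_{i,B}$ in it. Put $D:=\bigcup_iD_i$.

Let $Z\subseteq Y$ be closed and non-empty. We look for a patch of $Z$.\\
Case 1: $Z\subseteq\cl D$. Then $Z$ is small, so it is a patch of itself.\\
Case 2: some clopen $B$ meets $Z$ and misses $D$. Then, for every $i$, we have $B\notin\mathbf B_i$, so $B$ meets at most $\lambda$ members of $\mathbf W_i$. The set $B\cap Y$ lies in the closure of the union of all these members. So it is small, and $B\cap Z$ is a patch of $Z$.

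\emph{Proof of $(1)$.} $(I0)$ is clear. If $Y\in\J$ and a clopen set $B$ meets $Y$, then $B\cap Y$ has a patch, which is also a patch of $Y$. So members of $\J$ are patched, and $(I2)$ follows from $(0)$.

For $(I1)$, let $Y$ be closed and put $Z:=\cl{Y^\J}\subseteq K$. Every clopen set $B$ meeting $Z$ contains some $v\in Y^\J$. Choose a clopen $B'$ with $v\in B'\subseteq B$ and $Y\cap B'\in\J$. Then $Z\cap B'$ has a patch, which is a patch of $Z$ included in $B$. So $Z$ is patched, and $Z\in\J$ by $(0)$.

\emph{Proof of $(2)$.} All singletons of $K$ are in $\J$. So if $\J$ were principal, $K$ would belong to $\J$ and be patched. Let $\mathbf W$ be a maximal family of pairwise disjoint patches of $K$. For each $W\in\mathbf W$, choose discrete sets $D_{W,i}\subseteq K$ $(i<\lambda)$ with $W\subseteq\cl{\bigcup_iD_{W,i}}$. As $W$ is open in $K$, the set $\bigcup_i(W\cap D_{W,i})$ is dense in $W$. For each $i$, the set $\bigcup_{W\in\mathbf W}(W\cap D_{W,i})$ is discrete. The union of these $\lambda$ sets is dense in $K$, contrary to the choice of $K$.
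\end{proof}

\subsection{An independence result}

\begin{proposition}\label{indep}
Consider the classical structure with $\kappa=\aleph_1$. Then:
\begin{description}
\item[$(0)$] CH implies $\ell(\X_c)=\aleph_1$;
\item[$(1)$] PFA implies $\ell(\X_c)=\aleph_0$;
\item[$(2)$] if ZFC is consistent, then so is ZFC together with $\ell(\X_c)=\aleph_0$.
\end{description}
Thus, if ZFC is consistent, it does not decide whether closed $X$-logics over $\aleph_1$ classical atoms have a characterization of countable length.
\end{proposition}

The proof needs a forcing that makes a given closed subset of $2^{\omega_1}$ $d$-separable. We first recall two tools. As usual, $H(\theta)$ is the set of all sets of hereditary size less than $\theta$, and $q\le p$ means that $q$ is the stronger condition. A condition $p\in\PP$ is \emph{generic for} a structure $N^*$ iff, for every dense $\mathcal D\subseteq\PP$ in $N^*$, every $q\le p$ is compatible with a member of $\mathcal D\cap N^*$.

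\begin{definition}
Fix $e\in H(\omega_2)$. A \emph{submodel} is a countable elementary substructure $N$ of $(H(\omega_2),\in,e)$. Put $\delta_N:=N\cap\omega_1$. A finite set $\N$ of submodels is a \emph{symmetric system} iff, for all $N,N',W\in\N$:
\begin{description}
\item[$(S0)$] if $\delta_N=\delta_{N'}$, there is a (unique) isomorphism $\Psi_{N,N'}:N\to N'$, and it is the identity on $N\cap N'$;
\item[$(S1)$] if $\delta_W<\delta_N$, then $W\in N''$ for some $N''\in\N$ with $\delta_{N''}=\delta_N$;
\item[$(S2)$] if $W\in N$ and $\delta_N=\delta_{N'}$, then $\Psi_{N,N'}(W)\in\N$.
\end{description}
\end{definition}

\begin{lemma}\label{amalg}
From \cite[Lemma~2.3]{AM15}.\\
Let $\N$ be a symmetric system and $N\in\N$. Let $\mathcal W\subseteq N$ be a symmetric system that includes $\N\cap N$. Then the following is a symmetric system:
\[
\N\cup\{\Psi_{N,N'}(W):W\in\mathcal W,\ N'\in\N,\ \delta_{N'}=\delta_N\}.
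\]
\end{lemma}

\begin{definition}\label{pic}
A forcing $\PP$ has the \emph{$\aleph_2$-p.i.c.} iff the following holds for all large regular $\theta$, where $<$ is a well-ordering of $H(\theta)$. Suppose:
\begin{itemize}
\item $i<j<\omega_2$, and $N_i,N_j$ are countable elementary substructures of $(H(\theta),\in,<)$ that contain $\PP$;
\item $i\in N_i$, $j\in N_j$, $N_i\cap\omega_2\subseteq j$, and $N_i\cap i=N_j\cap j$;
\item $h:N_i\to N_j$ is an isomorphism that is the identity on $N_i\cap N_j$, and $h(i)=j$.
\end{itemize}
Then, for each $p\in\PP\cap N_i$, there is $q\le p,h(p)$ which is generic for $N_i$ and forces that, for all $r\in\PP\cap N_i$, the generic filter contains $r$ iff it contains $h(r)$.
\end{definition}

\begin{lemma}\label{iterate}
From \cite[Chapter~III, \S3, and Chapter~VIII, \S2]{She98}.\\
Assume CH. A countable support iteration, of length at most $\omega_2$, of proper forcings with the $\aleph_2$-p.i.c. is proper and has the $\aleph_2$-chain condition. If its length is less than $\omega_2$, it preserves CH.
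\end{lemma}

We now define the forcing. A condition lists finitely many valuations. Each comes with a colour, and with a formula that will isolate it within that colour.

\begin{definition}
Let $\A=\omega_1$, and let $\Gamma\subseteq\F$ be such that $K:=M_\Gamma$ is non-empty. Fix a dense $K_0\subseteq K$ of size at most $\aleph_1$. Let $(v_\xi,\alpha_\xi,n_\xi)_{\xi<\omega_1}$ list all triples $(v,\alpha,n)\in K_0\times\F\times\mathbb N$ with $v\models\alpha$. Let $e$ be the pair formed by $\Gamma$ and this list.

A condition of $\PP_\Gamma$ is a pair $p=(a_p,\N_p)$, where $a_p\subseteq\omega_1$ is finite, $\N_p$ is a symmetric system, and:
\begin{description}
\item[$(P0)$] if $\xi,\eta\in a_p$ are distinct and $n_\xi=n_\eta$, then $v_\eta\not\models\alpha_\xi$;
\item[$(P1)$] if $W\in\N_p$, $\xi\in a_p$ and $\xi\ge\delta_W$, then no element of $K\cap W$ satisfies $\alpha_\xi$.
\end{description}
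We put $q\le p$ iff $a_q\supseteq a_p$ and $\N_q\supseteq\N_p$. Every condition also carries $e$ as a tag, omitted from the notation, so that $e$ is definable from $\PP_\Gamma$.
\end{definition}

\begin{remark}\label{transfer}
Let $\Psi:N\to N'$ be an isomorphism of submodels, let $W\in N$ be a submodel, and let $\xi<\delta_N$. The requirement that $(P1)$ puts on $(W,\xi)$ is first-order over $H(\omega_2)$, with parameters $W$, $\xi$ and $e$. As $\Psi$ fixes $\xi$ and $e$, the requirement holds for $(W,\xi)$ iff it holds for $(\Psi(W),\xi)$.
\end{remark}

\begin{lemma}\label{proper}
$\PP_\Gamma$ is proper and has the $\aleph_2$-p.i.c.
\end{lemma}

\begin{proof}
Let $\theta$ be large and regular. Let $N^*$ be a countable elementary substructure of $H(\theta)$ that contains $\PP_\Gamma$. Then $N:=N^*\cap H(\omega_2)$ is a submodel. Put $\delta:=\delta_N$. We will show:\\
$(0)$\quad every condition $p$ with $N\in\N_p$ is generic for $N^*$;\\
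$(1)$\quad every $p\in\PP_\Gamma\cap N^*$ has an extension that is generic for $N^*$;\\
$(2)$\quad $\PP_\Gamma$ has the $\aleph_2$-p.i.c.

\emph{Proof of $(0)$.} Let $\mathcal D\in N^*$ be dense and let $q\le p$. After extending $q$, we may assume $q\in\mathcal D$. Put $a:=a_q\cap\delta$, and let $\eta_1,\dots,\eta_k$ list $a_q\setminus\delta$. The set
\[
R:=\{r\in\mathcal D:a\subseteq a_r\text{ and }\N_q\cap N\subseteq\N_r\}
\]
belongs to $N^*$ and contains $q$. For $r\in R$, put
\[
C_r:=\{(u_1,\dots,u_k)\in K^k:u_m\models\alpha_\xi\text{ for some $m$ and some }\xi\in a_r\setminus a\}.
\]
Each $C_r$ is closed in the compact space $K^k$, and the map $r\mapsto C_r$ belongs to $N^*$.

We claim that $\bigcap_{r\in R}C_r=\emptyset$. Otherwise, by elementarity, this intersection has an element in $N^*$. The coordinates of that element lie in $K\cap N$. By $(P1)$ for $q$, none of them satisfies any $\alpha_\xi$ with $\xi\in a_q\setminus a$. So the element is not in $C_q$, a contradiction.

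By compactness, finitely many of the $C_r$ have an empty intersection. By elementarity, their indices can be chosen in $N^*$. So there is $r\in R\cap N^*$ such that
\begin{equation}\label{choice}
(v_{\eta_1},\dots,v_{\eta_k})\notin C_r.
\end{equation}
Note that $a_r\subseteq\delta$ and $\N_r\subseteq N$. Let $a_s:=a_q\cup a_r$. Let $\N_s$ be the symmetric system that Lemma~\ref{amalg} yields from $\N_q$, $N$ and $\N_r$. It includes $\N_q\cup\N_r$. So $q$ and $r$ are compatible as soon as $s:=(a_s,\N_s)$ is a condition.

For $(P0)$, the only new pairs consist of some $\xi\in a_r\setminus a$ and some $\eta_m$. By \eqref{choice}, $v_{\eta_m}\not\models\alpha_\xi$. Since $v_\xi\in K\cap N$, $(P1)$ for $q$ gives $v_\xi\not\models\alpha_{\eta_m}$.

For $(P1)$, let $W\in\N_s$ and $\xi\in a_s$, with $\xi\ge\delta_W$.\\
Case 1: $\delta_W\ge\delta$. Then $W\in\N_q$ and $\xi\in a_q$, so $(P1)$ for $q$ applies.\\
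Case 2: $\delta_W<\delta$. Then $W=\Psi_{N,N'}(W_0)$ for some $W_0\in\N_r$ and some $N'\in\N_q$ with $\delta_{N'}=\delta$. For $W\notin\N_q$, this is the definition of $\N_s$. For $W\in\N_q$, it follows from $(S1)$, $(S2)$ and $\N_q\cap N\subseteq\N_r$.\\
Case 2.1: $\xi<\delta$. Then $\xi\in a_r$. Use $(P1)$ for $r$ and Remark~\ref{transfer}.\\
Case 2.2: $\xi\ge\delta$. Then $\xi\in a_q$. As $W$ is a countable element of $N'$, we have $W\subseteq N'$. Use $(P1)$ for $q$, applied to $(N',\xi)$.

\emph{Proof of $(1)$.} We have $\N_p\subseteq N$ and $a_p\subseteq\delta$. By Lemma~\ref{amalg}, $\N_p\cup\{N\}$ is a symmetric system. So $(a_p,\N_p\cup\{N\})$ is a condition, and $(0)$ applies to it.

\emph{Proof of $(2)$.} Let $N_i$, $N_j$, $h$ and $p$ be as in Definition~\ref{pic}. Take $N^*=N_i$ above, and put $N':=N_j\cap H(\omega_2)$. Then $\{N,N'\}$ is a symmetric system, and $\Psi_{N,N'}$ is a restriction of $h$. By Lemma~\ref{amalg} and Remark~\ref{transfer},
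\[
q:=\big(a_p,\ \{N,N'\}\cup\N_p\cup\{h(W):W\in\N_p\}\big)
\]
is a condition. It extends $p$ and $h(p)$, and it is generic for $N_i$ by $(0)$.

Let $r\in\PP_\Gamma\cap N_i$ and $s\le q$. Then $h(r)=(a_r,\{h(W):W\in\N_r\})$. By $(S2)$ for $\N_s$, we have $s\le r$ iff $s\le h(r)$. So a filter containing $q$ contains $r$ iff it contains $h(r)$.
\end{proof}

\begin{lemma}\label{dense}
There is a family of at most $\aleph_1$ dense subsets of $\PP_\Gamma$ with the following property. Suppose a filter $G$ meets all of them, and lies in the ground model or in a forcing extension that preserves $\omega_1$. Then $M_\Gamma$, as computed in that model, is $d$-separable.
\end{lemma}

\begin{proof}
The set $K$ continues to denote $M_\Gamma$ as computed in the ground model. Consider the formulas $\beta$ with $K\cap M_\beta\ne\emptyset$. We treat them in two groups, according to whether $K\cap M_\beta$ is separable in the ground model.

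Choose a maximal family $\mathbf W$ of pairwise disjoint, non-empty, separable sets of the form $K\cap M_\beta$. For $W\in\mathbf W$, let $\{u_{W,n}:n\in\mathbb N\}$ be dense in $W$. Each set $D'_n:=\{u_{W,n}:W\in\mathbf W\}$ is discrete. Every non-empty separable $K\cap M_\beta$ meets a member of $\mathbf W$, and so meets $\bigcup_nD'_n$.

Now suppose $K\cap M_\beta$ is not separable. We check that
\[
\mathcal D_\beta:=\{p\in\PP_\Gamma:v_\xi\models\beta\text{ for some }\xi\in a_p\}
\]
is dense. Let $p$ be a condition. The set $C:=K\cap\bigcup\N_p$ is countable. So there is $\alpha$ with $M_\alpha\subseteq M_\beta$, $M_\alpha\cap K\ne\emptyset$ and $M_\alpha\cap C=\emptyset$. As $K_0$ is dense, there is $\xi$ such that $\alpha_\xi=\alpha$ and $n_\xi\neq n_\eta$ for all $\eta\in a_p$. Then $(a_p\cup\{\xi\},\N_p)$ is a condition in $\mathcal D_\beta$.

Let $G$ meet all these sets $\mathcal D_\beta$, and put
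\[
D_n:=\{v_\xi:n_\xi=n\text{ and }\xi\in a_p\text{ for some }p\in G\}.
\]
By $(P0)$, the formula $\alpha_\xi$ isolates $v_\xi$ in $D_n$. So $D_n$ is discrete. The sets $D'_n$ remain discrete, since formulas isolate their points too.

Finally, by compactness, $\Gamma\cup\{\beta\}$ has a model iff each of its finite subsets has one. This is unaffected by forcing. So every basic open set that meets the new $M_\Gamma$ meets $K$, and therefore meets $\bigcup_n(D_n\cup D'_n)$.
\end{proof}

We can now prove \textbf{Proposition~\ref{indep}}.

\begin{proof}
\emph{Proof of $(0)$.} This is a case of Proposition~\ref{classlow}~$(2)$.

For the other two parts, Propositions~\ref{infinite} and~\ref{equiv} reduce the task to making every non-empty $M_\Gamma$ $d$-separable.

\emph{Proof of $(1)$.} PFA states that any $\aleph_1$ dense subsets of a proper forcing are met by some filter. Apply Lemmas~\ref{proper} and~\ref{dense}.

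\emph{Proof of $(2)$.} Start from a model of GCH. Perform a countable support iteration of length $\omega_2$ in which each iterand is trivial or of the form $\PP_\Gamma$, computed in the current model. By Lemmas~\ref{iterate} and~\ref{proper}, the iteration and its initial segments are proper and have the $\aleph_2$-chain condition. So $\omega_1$ and $\omega_2$ are preserved, and $\F$ does not change.

Each $\PP_\Gamma$ has size at most $2^{\aleph_1}$. The usual count of nice names then shows, by induction, that each proper initial segment has a dense subset of size at most $\aleph_2$ and preserves $2^{\aleph_1}=\aleph_2$. By the chain condition, every subset of $\F$ in the final model appears at a stage below $\omega_2$. Standard bookkeeping therefore lets us arrange that, for each satisfiable $\Gamma$ of the final model, some iterand is $\PP_\Gamma$.

The final model contains the generic filter of that iterand, and it is an $\omega_1$-preserving extension of the model in which the iterand was computed. By Lemma~\ref{dense}, $M_\Gamma$ is $d$-separable in the final model.
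\end{proof}

\begin{remark}
The failure of CH is not enough for $\ell(\X_c)=\aleph_0$. A normal Suslin tree is $\aleph_0$-Baire and has size $\aleph_1$. By Proposition~\ref{classlow}~$(0)$, its existence gives $\ell(\X_c)=\aleph_1$ for $\kappa=\aleph_1$, whatever the size of the continuum.
\end{remark}

\section{Conclusion}\label{conc}

In the classical, $J_3$ and $\mathcal{FOUR}$ frameworks with $\kappa\ge\aleph_0$ atoms, both $X$-logics and closed $X$-logics have normal characterizations. The least length is $\kappa$ for all $X$-logics. For closed $X$-logics, it is $\aleph_0$ in $J_3$ and $\mathcal{FOUR}$, and it is $\kappa$ in classical logic whenever $2^{<\kappa}=\kappa$. With $\aleph_1$ classical atoms, both of the possible values are consistent relative to ZFC. In particular, the completeness of the syntactic conditions $(X)_{\aleph_0}$ is then independent of ZFC.

We have not determined $\ell(\X_c)$ in general for classical languages with $\kappa\ge\aleph_2$ and $2^{<\kappa}>\kappa$. We also do not know whether the equivalence in Proposition~\ref{equiv} holds for $\kappa>\lambda^+$. Its proof uses $\kappa=\lambda^+$ only to choose the distinct patches $W_{i,B}$.

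\begin{thebibliography}{FRS01}

\bibitem[AM15]{AM15} D.~Asper\'o and M.~A.~Mota. Forcing consequences of PFA together with the continuum large. \emph{Transactions of the American Mathematical Society}, 367:6103--6129, 2015. Numbering follows arXiv:1203.1235.

\bibitem[Ben05]{Ben05} J.~Ben-Naim. Pivotal and pivotal-discriminative consequence relations. \emph{Journal of Logic and Computation}, 15, 2005. Numbering follows the updated version, arXiv:cs/0603006.

\bibitem[Ben06]{Ben06} J.~Ben-Naim. Lack of finite characterizations for the distance-based revision. In \emph{Proceedings of KR 2006}. arXiv:cs/0606082.

\bibitem[FRS01]{FRS01} L.~Forget, V.~Risch, and P.~Siegel. Preferential logics are $X$-logics. \emph{Journal of Logic and Computation}, 11:71--83, 2001.

\bibitem[Isb72]{Isb72} J.~R.~Isbell. Atomless parts of spaces. \emph{Mathematica Scandinavica}, 31:5--32, 1972.

\bibitem[JS08]{JS08} I.~Juh\'asz and Z.~Szentmikl\'ossy. On $d$-separability of powers and $C_p(X)$. \emph{Topology and its Applications}, 155:277--281, 2008.

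\bibitem[Mak03]{Mak03} D.~Makinson. Bridges between classical and nonmonotonic logic. \emph{Logic Journal of the IGPL}, 11:69--96, 2003.

\bibitem[Sch04]{Sch04} K.~Schlechta. \emph{Coherent Systems}. Elsevier, 2004.

\bibitem[She98]{She98} S.~Shelah. \emph{Proper and Improper Forcing}. Second edition, Springer, 1998.

\bibitem[SSS12]{SSS12} D.~T.~Soukup, L.~Soukup, and S.~Spadaro. Comparing weak versions of separability. arXiv:1210.4986, 2012.

\bibitem[Tka87]{Tka87} V.~V.~Tkachuk. Spaces that are projective with respect to classes of mappings. \emph{Trudy Moskovskogo Matematicheskogo Obshchestva}, 50, 1987. English translation in \emph{Transactions of the Moscow Mathematical Society}, 1988.

\bibitem[Tod84]{Tod84} S.~Todorcevic. A note on the proper forcing axiom. In \emph{Axiomatic Set Theory}, Contemporary Mathematics 31, pages 209--218. American Mathematical Society, 1984.

\bibitem[Tod89]{Tod89} S.~Todorcevic. \emph{Partition Problems in Topology}. Contemporary Mathematics 84. American Mathematical Society, 1989.

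\end{thebibliography}
\end{document}
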